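\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}

\title{Robust time integration of tensor networks with loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrators for dynamical low-rank approximation whose error bounds are
independent of small singular values have so far relied on a tree structure.
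This work shows that such bounds do not need one. For every complex tensor
network format, including tensor rings, PEPS and the canonical polyadic format,
we construct a randomized fixed-rank integrator with the first-order error bound
known for trees. The assumptions are also those used for trees: the vector field
is Lipschitz continuous and, near the solution, bounded and almost tangential.
The integrator passes singularities of the parametrization by a random walk in
complex time, and it terminates almost surely. As long as the parameters stay
below a bound $\Lambda_*$, the expected number of network contractions and exact
arithmetic operations per time step is polynomial in the number of parameters, in
$\log\Lambda_*$ and in the logarithm of the inverse tolerance. We do not prove a
polynomial a priori bound for $\log\Lambda_*$. A second, deterministic integrator
has a robust error bound at a cost fixed in advance, under a stronger tangency
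assumption that reduces to the usual one on trees. Under the usual assumptions
alone, the error bound is in general unattainable with real parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}

A tensor network represents a tensor of high order by small tensors that sit at
the nodes of a graph and are contracted along its edges. Trees give matrix
product states and tree tensor networks (TTNs). Graphs with loops give tensor
rings and projected entangled pair states (PEPS), a standard ansatz for
two-dimensional quantum systems \cite{VC}. To solve a differential equation
\begin{equation}\label{eq:ode}
 \dot A(t)=F(A(t)),\qquad 0\le t\le T,
\end{equation}
in such a format, the time-dependent variational principle (TDVP) projects $F$
onto the current tangent space. The resulting equations for the node tensors
contain the inverse of a Gram matrix that is usually close to singular.

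On trees this difficulty has been overcome. The projector-splitting integrator
\cite{KLW,CLW}, the basis update \& Galerkin (BUG) integrator \cite{CLS} and the
parallel BUG integrator of Ceruti, Kusch, Lubich and Sulz \cite{CKLS} satisfy, up
to a truncation term,
\begin{equation}\label{eq:robust}
 \|Y_n-A(t_n)\|\le c_1h+c_2\eps+c_3\delta .
\end{equation}
Here $h$ is the step size, $\eps$ bounds the non-tangential part of $F$, and
$\delta$ is the initial error. The bound is called \emph{robust} because the
$c_i$ do not depend on singular values. Robust methods of second order on trees
\cite{KS} and of higher order for matrices \cite{KV,HKS} are also known.

All these methods use that removing an edge cuts a tree in two, which provides
orthonormal bases and truncation by singular value decompositions. Neither tool
survives a loop. Truncation is then done heuristically (see, e.g., \cite{EV}),
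and the set of representable tensors need not be closed \cite{LQY,dSL}. The
closest rigorous result that we know is the regularized parametric approximation
of Feischl, Lasser, Lubich and Nick \cite{FLLN}, who describe the tree case as
exceptional. Their analysis covers general parametrizations. It requires
$h\delta_\lambda\le c\lambda^2$, where $\lambda$ penalizes the parameter velocity
and $\delta_\lambda$ is the penalized defect. If a singular value $\sigma$ makes
velocities of size $1/\sigma$ necessary to reach a defect $\eps$, this amounts to
$h\lesssim\eps\sigma^2$.

In this paper we construct an integrator that
\begin{itemize}
\item applies to \emph{every} complex tensor network, at fixed ranks,
\item satisfies \eqref{eq:robust} under the fixed-rank form of the assumptions of
\cite{CKLS}, with constants independent of the graph, the ranks and all singular
values, and
\item needs an expected number of operations per step that is polynomial in the
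number of parameters and in the logarithms of the inverse tolerance and of
$\Lambda_*$, as long as the parameters are bounded by $\Lambda_*$.
\end{itemize}
The precise statement is Theorem~\ref{thm:main}. It applies even when the
TDVP solution ceases to exist in finite time.

The integrator freezes the test space of the TDVP, which makes the equations
holomorphic, and lets time perform a random walk in the complex plane. The
approximation error and the logarithm of the modulus of a Jacobian determinant
are then martingales. When the tangent space has turned by a fixed angle, the
test space is updated, and the determinant grows by a fixed factor. Since the
determinant is bounded above, few updates occur, however strongly the format is
curved.

We also analyze a much simpler integrator that solves one linear least-squares
problem per node, in parallel. It needs a bounded splitting of $F$ into node
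contributions, which is automatic on trees. Its cost does not depend on the size
of the parameters, but it is polynomial in the inverse tolerance.

Several ingredients are borrowed. Complex detours and power-series step control
are established in homotopy continuation \cite{SW,TVV}, where the classical step
counts are governed by a condition number \cite{BS}. Our walk is Muller's walk on
spheres \cite{Mu}, run on an algebraic curve, and its count of moves parallels
the planar $\log^2$ bound of Binder and Braverman \cite{BB}. Counting updates by
the growth of a determinant is familiar from rank-revealing factorizations
\cite{GE}. The simpler integrator selects nodes by maximum block improvement
\cite{CHLZ}, and its estimate is of the type used by Blackwell \cite{Bl} and
Jones \cite{Jo}.

We count contractions of networks as single operations. They take polynomial time
for rings and for the canonical polyadic format, but are \#P-hard for general
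PEPS \cite{SWVC}. Our results concern the time integration problem and do not
remove that obstacle. The constants are not optimized, and we make no claim of
practical efficiency.

Section~\ref{sec:setting} describes the formats and the assumptions.
Section~\ref{sec:node} treats the node-wise integrator, and
Section~\ref{sec:complex} the integrator in complex time.
Section~\ref{sec:examples} gives an extension to arbitrary order for linear
problems, and an example showing that complex parameters are needed.

\section{Tensor networks with loops}\label{sec:setting}

\subsection{Formats and tangent spaces}

Consider a graph with $d\ge2$ nodes in which no edge joins a node to itself, and
fix the dimensions of all edges and open indices. We collect the node tensors in
$q=(q_1,\dots,q_d)\in\C^P$. Contraction defines a map $\Phi:\C^P\to\cV$ into the
space $\cV$ of full tensors, with image $\cM$. Norms of vectors and tensors are
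Euclidean. We only use the following properties:
\begin{equation}\label{eq:format}
 \Phi\ne0\text{ is multilinear in }q_1,\dots,q_d,\text{ has integer
 coefficients, and }\ \|\Phi(q)\|\le\prod_v\|q_v\| .
\end{equation}
The canonical polyadic (CP) format, with the factor matrices as $q_v$, has these
properties too.

Let $\cT_v(q)\subset\cV$ be the linear space obtained by varying $q_v$ alone. The
tangent space is
\[
 \cT(q)=\operatorname{range}\Phi'(q)=\cT_1(q)+\dots+\cT_d(q),
\]
and we set $k=\max_q\dim\cT(q)$. We call $q$ \emph{regular} if $\cT(q)$ and all
$\cT_v(q)$ have their maximal dimensions. The non-regular points form a proper
algebraic subset. Regularity imposes no positive lower bound on any singular
value.

\subsection{Assumptions}

Fix $R>0$ and let $\cN$ be the set of $Y\in\cV$ with $\|Y-A(t)\|<R$ for some
$t\in[0,T]$. We assume:
\begin{enumerate}
\item $F:\cV\to\cV$ has a Lipschitz constant $L>0$ and is bounded by $B>0$ on
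$\cN$.
\item $\dist\bigl(F(\Phi(q)),\cT(q)\bigr)\le\eps$ for all regular $q$ with
$\Phi(q)\in\cN$.
\item The initial value $Y_0\in\cM$ is given in factorized form, and
$\|Y_0-A(0)\|\le\delta$.
\end{enumerate}
For a tree, these are the assumptions of \cite{CKLS} at fixed ranks. The map $F$
need not be holomorphic. Since $\cN$ is open and regular points are dense,
assumption~2 extends by continuity to all $q$ with $\dim\cT(q)=k$ and
$\Phi(q)\in\cN$.

Both integrators approximate the Euler step $Y_n+hF(Y_n)$ within $\cM$. Let
$t_n=nh\le T$. The exact solution satisfies the Euler recursion up to $LBh^2/2$.
By the discrete Gronwall inequality,
\begin{equation}\label{eq:gronwall}
 \|Y_{j+1}-Y_j-hF(Y_j)\|\le h\vartheta\ \ (j<n)
 \quad\Longrightarrow\quad
 \|Y_n-A(t_n)\|\le e^{LT}\bigl(\delta+T\vartheta+\tfrac12TLBh\bigr).
\end{equation}

\section{A node-wise integrator}\label{sec:node}

The results of this section hold for both real and complex parameters.

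\subsection{Formulation of the algorithm}

Let $Y_n=\Phi(q)$ with $q$ regular, and fix $m\ge1$. For $j=1,\dots,m$:
\begin{enumerate}
\item \textbf{Advance the target.} Set $Z_j=Y_n+\frac jm hF(Y_n)$ and
$G=Z_j-\Phi(q)$.
\item \textbf{Solve at all nodes} (\emph{in parallel}). Compute the orthogonal
projections $\Pi_vG$ of $G$ onto $\cT_v(q)$. Each is a linear least-squares
problem for one node tensor.
\item \textbf{Update one node.} Choose $v$ with maximal $\|\Pi_vG\|$. Change
$q_v$ along a least-squares solution so that $\Phi(q)$ changes by $\omega\Pi_vG$.
Here $\omega\in[\frac12,1]$ is any value for which the new $q$ is regular.
\end{enumerate}
Then set $Y_{n+1}=\Phi(q)$. All but finitely many $\omega$ are admissible, since
a line through a regular point contains only finitely many non-regular ones.

\subsection{Robust error bound}

We strengthen assumption 2 as follows.
\begin{enumerate}
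\item[$2'$.] For all regular $q$ with $\Phi(q)\in\cN$ there are
$\xi_v\in\cT_v(q)$ with
\[
 \Bigl\|F(\Phi(q))-\sum_v\xi_v\Bigr\|\le\eps,\qquad \sum_v\|\xi_v\|\le\beta .
\]
\end{enumerate}
The $\xi_v$ are measured in $\cV$, so the corresponding parameter velocities may
be arbitrarily large.

On a tree, assumption 2 implies $2'$ with $\beta=\sqrt d\,B$. To see this,
orthonormalize a network of full tree rank towards the root. At each other node,
keep only the variations orthogonal to the current basis. This decomposes
$\cT(q)$ into mutually orthogonal subspaces of the $\cT_v(q)$; cf.\ \cite{LRSV}.
The resulting bound passes to all regular points by continuity.

\begin{theorem}\label{thm:node}
Under assumptions 1, $2'$ and 3, and with regular initial parameters, the
node-wise integrator satisfies
\[
 \|Y_n-A(t_n)\|\le\Delta:=e^{LT}\Bigl(\delta+T\bigl(9LBh+4\eps+2\beta/\sqrt m\,\bigr)\Bigr),
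 \qquad t_n\le T,
\]
provided that $\Delta+2hB<R$.
\end{theorem}

\begin{proof}
Suppose that the bound holds up to $t_n$. Let $e_j=\|Z_j-\Phi(q)\|$ after the
$j$th update, with $e_0=0$. No update increases the residual, so $e_j\le jhB/m$.
All iterates therefore lie within $2hB$ of $Y_n$, and hence in $\cN$. At each of
them, $hF(Y_n)$ differs from $h\sum_v\xi_v$ by at most $\eta:=h\eps+2LBh^2$.

Consider the $j$th update and put $g=\max_v\|\Pi_vG\|$. Since
$|\langle G,\xi_v\rangle|\le g\|\xi_v\|$,
\[
 e_{j-1}^2=\Bigl\|G-\frac hmF(Y_n)\Bigr\|^2
 \ge\|G\|^2-\frac2m\bigl(h\beta g+\eta\|G\|\bigr).
\]
We also have $e_j^2=\|G\|^2-\omega(2-\omega)g^2\le\|G\|^2-\frac34g^2$ and
$\|G\|\le e_j+g$. Thus
\[
 e_j^2-e_{j-1}^2\le\frac{2\eta}m e_j+\frac{2(h\beta+\eta)}m g-\frac34g^2
 \le\frac{2\eta}m e_j+\frac{4(h\beta+\eta)^2}{3m^2}.
\]
Summation shows that $\bar e=\max_je_j$ satisfies
$\bar e^2\le2\eta\bar e+4(h\beta+\eta)^2/(3m)$. Hence
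$e_m\le4\eta+2h\beta/\sqrt m$, and \eqref{eq:gronwall} gives the bound at
$t_{n+1}$.
\end{proof}

With $m\ge\beta^2/(\eps+h)^2$ we obtain \eqref{eq:robust}, at the cost of $md$
least-squares problems per step.

\section{An integrator in complex time}\label{sec:complex}

We now return to assumption 2 and use complex parameters. A time step is an
instance of the following problem. We are given a tolerance $\eta>0$, a parameter
vector $q_{\rm in}$, and a polynomial curve $Z(z)=\sum_{j=0}^pz^jZ^{(j)}$ in
$\cV$ with $Z(0)=\Phi(q_{\rm in})$. We seek $q$ with $\Phi(q)=Z(1)+O(\eta)$.

\begin{definition}
The curve $Z$ is \emph{$\eta$-tangent} if $\dist(Z'(z),\cT(q))\le\eta$ whenever
$|z|\le3$, $\dim\cT(q)=k$ and $\|\Phi(q)-Z(z)\|\le200\eta$.
\end{definition}

\subsection{Formulation of the algorithm}\label{sec:alg}

The algorithm keeps a state $(q,z)$, initially $(q_{\rm in},0)$, and a threshold
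$\Lambda$, initially
\[
 \Lambda_0=100+P+4\|q_{\rm in}\|+\eta+\eta^{-1}+\sum_j5^j\|Z^{(j)}\| .
\]
If $\|Z(z)-Z(1)\|\le\eta$, it returns $q$. Otherwise it runs the following
\emph{trial} and repeats. We write $\ell=1-z\in\C$ for the remaining time and put
\[
 K=Pd^2\log\Lambda,\qquad\gamma=e^{-1000K},\qquad N=\lceil CK^3\rceil .
\]
The absolute constant $C$ is fixed in the proof of Lemma~\ref{lem:trial}.

\begin{enumerate}
\item \textbf{Perturb and select.} Draw $\zeta\in\C^P$ with independent entries
uniform on the unit circle, and set
\[
 q^0=q+\tau\zeta,\qquad\tau=\frac{\min(1,\eta|\ell|)}{P^2(1+\|q\|)^d}.
\]
Almost surely $\Phi'(q^0)$ has rank $k$. Select $k$ of its columns by QR
decomposition with column pivoting. During this trial, only the corresponding $k$
parameters vary, and $J(q)$ denotes the Jacobian with respect to them. Let the
columns of $Q$ be an orthonormal basis of the range of $J(q^0)$.

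For a point $x=(q,s)$ with $s\in\C$, define
\begin{gather*}
 E=\Phi(q)-Z(z+\ell s)-\bigl(\Phi(q^0)-Z(z)\bigr),\qquad D=\det(Q^*J),\\
 \Theta=J(Q^*J)^{-1}-Q,\qquad
 \mu=\Bigl(\Theta,\ s,\ \frac E{21\eta|\ell|},\ \frac q\Lambda,\ \frac\gamma D\Bigr).
\end{gather*}
The norm of the \emph{monitor} $\mu$ is the largest Euclidean (Frobenius) norm of
its five components. The \emph{branch} through $x$ is the holomorphic solution
$s'\mapsto q(s')$ of
\begin{equation}\label{eq:branch}
 Q^*E(q(s'),s')=Q^*E(x),\qquad q(s)=q .
\end{equation}
Let $\rho(x)$ be the radius of the largest open disc about $s$ on which the
branch exists and has $\|\mu\|<1$. We call it the \emph{good disc}.

\item \textbf{Walk.} A component of $\mu$ \emph{fires} if its norm is at least
$0.5$. It does not fire if its norm is below $0.49$, and either decision is
allowed in between. Starting at $(q^0,0)$, repeat:
\begin{enumerate}
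\item \emph{Basis update.} If $\Theta$ fires, replace $Q$ by an orthonormal basis
of the range of $J(q)$, or by any orthonormal $Q$ for which $\|\Theta\|\le0.1$.
\item \emph{Test.} Stop if another component fires or if $N$ moves have been
made.
\item \emph{Move.} Choose $r\in[\rho/3200,\rho/200]$. Then draw $\theta$
uniformly from $[0,2\pi)$ and follow the branch to $s+re^{i\theta}$.
\end{enumerate}

\item \textbf{Accept or reject.} Let $(q,s)$ be the final point. If $q/\Lambda$
has fired, we speak of an \emph{overflow} and replace $\Lambda$ by $\Lambda^2$.
If none of the last three components has fired and $|1-s|\le0.93$, the trial is
\emph{accepted}. The new state is then $(\wt q,z+\ell s)$, where $\wt q$ is any
approximation with $\|\wt q-q\|\le1$ and
$\|\Phi(\wt q)-\Phi(q)\|\le\eta|\ell|/2$. If the trial is not accepted, the old
state is kept.
\end{enumerate}

Equation \eqref{eq:branch} is the variational principle with a frozen test space,
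and $\Theta$ measures how far the tangent space has turned away from that space.
The tolerances in steps 2 and 3 allow the branches to be replaced by Taylor
polynomials in the computation.

An \emph{operation} is an exact arithmetic operation, a root extraction, a
comparison, the drawing of a random angle, or a contraction. By a contraction we
mean the inner product of two tensors, each of which is a network $\Phi(q')$ or a
coefficient $Z^{(j)}$.

\subsection{Robust error bound}

One step of the \emph{complex-time integrator} applies this algorithm to the
parameters of $Y_n$, with
\begin{equation}\label{eq:euler}
 Z(z)=Y_n+zhF(Y_n),\qquad\eta=2h\eps+6LBh^2,
\end{equation}
and sets $Y_{n+1}=\Phi(q)$. The bounds $\eps$, $L$ and $B$ are thus inputs.

\begin{theorem}\label{thm:main}
Let $\Phi$ be any complex format with \eqref{eq:format}. Let assumptions 1 to 3
hold, and put
\[
 \Delta=e^{LT}\bigl(\delta+T(1201\,LBh+400\,\eps)\bigr).
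\]
Suppose that $400hL\le1$ and $\Delta+3hB+200\eta<R$. Then the following holds for
the complex-time integrator.
\begin{enumerate}
\item[(i)] Almost surely, all steps terminate and $\|Y_n-A(t_n)\|\le\Delta$ for
$t_n\le T$.
\item[(ii)] Let $\Lambda_*\ge2$ bound the norm of the initial parameters, and
count operations until a walk first reaches $\|q\|>\Lambda_*$, if this ever
happens. The expected count in each time step is bounded by a universal
polynomial in $P$ and $\log(\Lambda_*+hB+\eta+\eta^{-1})$.
\end{enumerate}
No singular value enters either bound.
\end{theorem}

This follows from a statement about a single call of the algorithm.

\begin{theorem}\label{thm:track}
If $Z$ is $\eta$-tangent, the algorithm of Section~\ref{sec:alg} almost surely
terminates and returns $q$ with
\[
 \|\Phi(q)-Z(1)\|\le200\eta .
\]
For $\Lambda_1\ge\Lambda_0$, the trials with $\Lambda\le\Lambda_1$ make
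$O(P^3d^6\log^4\Lambda_1)$ moves in expectation. Their expected number of
operations is polynomial in $P$, $p$ and $\log\Lambda_1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the error bound holds up to $t_n$. If $|z|\le3$ and
$\|\Phi(q)-Z(z)\|\le200\eta$, then $\|\Phi(q)-Y_n\|\le3hB+200\eta$, so that
$\Phi(q)\in\cN$. If also $\dim\cT(q)=k$, then
\[
 \dist(Z'(z),\cT(q))\le h\eps+hL(3hB+200\eta)\le\eta .
\]
Hence the curve \eqref{eq:euler} is $\eta$-tangent. Theorem~\ref{thm:track} and
\eqref{eq:gronwall} give the error bound at $t_{n+1}$.

An overflow requires $\|q\|\ge0.49\Lambda$. The trials counted in (ii) therefore
have $\Lambda\le\max(\Lambda_0,5\Lambda_*^2)$. Moreover
$\|q_{\rm in}\|\le\Lambda_*+1$, $\|Y_n\|\le(\Lambda_*+1)^d$ and $d\le P$. This
bounds $\log\Lambda_0$ polynomially and proves (ii).
\end{proof}

The rest of this section proves Theorem~\ref{thm:track}. Throughout, $Z$ is
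$\eta$-tangent, and constants in $O(\cdot)$ are absolute.

\subsection{Deterministic estimates}

Each acceptance multiplies $|\ell|$ by at most $0.93$. By Cauchy's estimate,
$\|Z(z)-Z(1)\|\le\Lambda_0|\ell|$. Hence there are $O(\log\Lambda_0)$
acceptances, and every trial has
\begin{equation}\label{eq:sizes}
 \Lambda_0^{-2}\le|\ell|\le1,\qquad\eta|\ell|\ge\Lambda_0^{-3},\qquad
 \|q^0\|\le1+\|q\|\le\Lambda ,
\end{equation}
where $(q,z)$ is the state. Before a move we have $\|\mu\|\le0.5$. By the Schwarz
lemma on the good disc, a move changes $\mu$ by at most $2r/\rho\le0.01$. So
$\|\mu\|\le0.51$ after every move.

\begin{lemma}\label{lem:inv}
Every state satisfies $\|\Phi(q)-Z(z)\|\le172\eta(1-|\ell|)$. On every good disc,
the branch satisfies
\begin{equation}\label{eq:slope}
 \|\Phi(q)-Z(z+\ell s)\|\le172\eta,\qquad\|dE/ds\|\le\sqrt2\,\eta|\ell| .
\end{equation}
\end{lemma}

\begin{proof}
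The first claim holds initially. By \eqref{eq:format} and the choice of $\tau$,
the perturbation changes $\Phi$ by at most $\eta|\ell|$. An accepted trial thus
adds at most $(1+10.5+0.5)\eta|\ell|=12\eta|\ell|$ to the distance. Since
$12\le172\cdot0.07$, the claim is preserved.

On a good disc we have $\|E\|<21\eta|\ell|$, which gives the first bound in
\eqref{eq:slope}. Also $|z+\ell s|=|1-\ell(1-s)|\le3$. Since $D\neq0$, the
matrix $J$ has rank $k$ and its range is $\cT(q)$. Tangency therefore gives
$\ell Z'=J\xi+b$ with $\|b\|\le\eta|\ell|$. Differentiating \eqref{eq:branch}, we
obtain $dq/ds=\xi+(Q^*J)^{-1}Q^*b$ and
\[
 dE/ds=\Theta Q^*b-(I-QQ^*)b .
\]
As $\|\Theta\|<1$, the norm of this vector is at most $\sqrt2\|b\|$.
\end{proof}

\begin{lemma}\label{lem:ift}
There is $M=e^{O(K)}$, $M\ge100$, independent of $Q$, such that the following
holds at every $x=(q,s)$ with $\|\mu(x)\|\le2$.
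\begin{enumerate}
\item[(a)] The branch through $x$ exists for $|s'-s|\le1/M$, and along it $\mu$
changes by at most $M|s'-s|$.
\item[(b)] If $x'=(q',s)$ and $\|q'-q\|\le1/M$, then
\[
 \|q'-q\|\le M\|Q^*E(x')-Q^*E(x)\|,\qquad
 \|E(x')-E(x)\|+\|\mu(x')-\mu(x)\|\le M\|q'-q\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At $x$ we have $\|q\|\le2\Lambda$, $|z+\ell s|\le4$ and $|D|\ge\gamma/2$. We use
\eqref{eq:format}, \eqref{eq:sizes}, Cauchy's estimates and the operator norm
bound $\|(Q^*J)^{-1}\|\le\|J\|^{k-1}/|D|$. They bound $(Q^*J)^{-1}$ and the first
two derivatives of $E$ and $\mu$ by $e^{O(K)}$, on a ball of radius $e^{-O(K)}$
about $x$. The quantitative implicit function theorem gives (a), and Taylor's
formula gives (b).
\end{proof}

\subsection{Analysis of one trial}

\begin{lemma}\label{lem:trial}
From any state and with any threshold, a trial ends in acceptance or overflow
with probability at least $1/200$.
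\end{lemma}

\begin{proof}
A move goes to a uniform point on a circle inside the good disc. Any function
that is harmonic along the branch therefore keeps its conditional expectation.
There are at most $N$ moves, so optional stopping applies.

\emph{1. The error.} The quantities $s$, $s^2$ and $E$ are holomorphic along
branches and are unchanged by basis updates. They are thus martingales starting
at zero. Martingale increments are orthogonal, so \eqref{eq:slope} gives, at the
final point,
\[
 \Ex\|E\|^2\le2\eta^2|\ell|^2\,\Ex\sum_{\rm moves}r^2
 =2\eta^2|\ell|^2\,\Ex|s|^2\le2\cdot0.51^2\,\eta^2|\ell|^2 .
\]
The third component of $\mu$ therefore fires with probability at most
$2\cdot0.51^2/(0.49\cdot21)^2<1/200$.

\emph{2. The initial determinant.} Let $f\ne0$ be a polynomial on $\C^P$, and let
$c_f$ be its lexicographically leading coefficient. Then
\begin{equation}\label{eq:jensen}
 \Ex\log|f(q+\tau\zeta)|\ge\log|c_f|-\deg f\cdot\log(1/\tau).
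\end{equation}
Indeed, by Jensen's formula the mean of $\log|g|$ on the unit circle, for a
univariate polynomial $g$, is at least the logarithm of the modulus of its
leading coefficient. We apply this to one entry of $\zeta$ after the other. The
shift by $q$ does not affect the leading monomial.

Take for $f$ a nonzero $k\times k$ minor of $\Phi'$. It has integer coefficients
and degree at most $Pd$. By the Cauchy--Binet formula, its $k$ columns span a
volume of at least $|f|$. In a pivoted QR decomposition, no entry of the
triangular factor exceeds the diagonal entry of its row in modulus. By Hadamard's
inequality, the selected columns thus have at least $k^{-k/2}$ times the volume
of any $k$ columns. Hence initially $|D|\ge k^{-k/2}|f(q^0)|$.

Put $V=K-\log|D|$. Each column of $J$ has norm at most $\Lambda^{d-1}$, so
$V\ge0$ throughout the walk. By \eqref{eq:sizes} we have
$\log(1/\tau)\le(d+5)\log\Lambda$, and so the initial value satisfies
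\[
 \Ex V_0\le K+Pd(d+5)\log\Lambda+\tfrac12P\log P\le5K .
\]

\emph{3. Basis updates.} On a good disc, $D$ is holomorphic without zeros, so $V$
is harmonic. From $J=(Q+\Theta)Q^*J$ and $Q^*\Theta=0$ we obtain
\[
 \det(J^*J)=|D|^2\det(I+\Theta^*\Theta),\qquad
 1+\|\Theta\|^2\le\det(I+\Theta^*\Theta)\le e^{\|\Theta\|^2}.
\]
The determinant $\det(J^*J)$ does not depend on $Q$. A basis update therefore
multiplies $|D|$ by at least $(1+0.49^2)^{1/2}e^{-0.005}>1.1$. Let $U$ count the
basis updates. Then $V+U\log1.1$ is a nonnegative supermartingale, and at the
final point
\begin{equation}\label{eq:updates}
 \Ex V\le5K,\qquad\Ex U\le53K .
\end{equation}
If $\gamma/D$ fires, then $V\ge1001K+\log0.49\ge1000K$. This has probability at
most $1/200$.

\emph{4. The number of moves.} Put $W=1+\log(1/\rho)$. At points with
$\|\mu\|\le0.51$ we have $0.49/M\le\rho\le1$, by Lemma~\ref{lem:ift}(a) and
because $s$ is a component of $\mu$. Thus $1\le W\le W_{\max}=O(K)$.

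The boundary of the good disc contains a point $s_*$ near which the branch has no
holomorphic extension with $\|\mu\|<1$. Otherwise the local extensions would glue
to a larger good disc. Consider the good disc after the move, with $Q$ unchanged.
Its branch agrees with the old one on the intersection of the two discs, so it
cannot contain $s_*$. With $\alpha=r/\rho$ and a uniform angle $\theta'$, this
gives
\[
 \rho_{\rm new}\le\rho\,|1-\alpha e^{i\theta'}|,\qquad
 W_{\rm new}\ge W+X\ge0,\qquad X=-\log|1-\alpha e^{i\theta'}| .
\]
From $X=\sum_{j\ge1}\alpha^j\cos(j\theta')/j$ we get $\Ex X=0$ and
$\Ex X^2\ge\alpha^2/2\ge c:=\frac12\,3200^{-2}$. So each move increases $W^2$ by
at least $c$ in conditional expectation. A basis update decreases it by at most
$W_{\max}^2$. By \eqref{eq:updates},
\[
 c\,\Ex(\text{number of moves})\le W_{\max}^2(1+\Ex U)=O(K^3),
\]
uniformly in $N$. We fix $C$ so large that $N$ moves are reached with probability
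at most $1/200$.

\emph{5. Progress.} Suppose that overflow has probability below $1/200$. Then,
with probability at least $0.98$, the walk stops because $s$ fires while none of
the last three components does. Let $y=\operatorname{Re}s$ at the final point.
Since $\Ex s=\Ex s^2=0$,
\[
 \Ex y=0,\qquad\Ex y^2=\tfrac12\Ex|s|^2\ge\tfrac12\cdot0.98\cdot0.49^2>0.117 .
\]
It follows that $\Ex[(y+0.51)(y-0.2)]>0.015$. As $|y|\le0.51$, this product is
nonpositive for $y\le0.2$ and below $0.32$ otherwise. Hence $y>0.2$ with
probability greater than $0.04$. In that case
$|1-s|^2\le1-0.4+0.51^2<0.93^2$. The trial is therefore accepted with probability
at least $0.04-0.02>1/200$.
\end{proof}

\subsection{Realization by Taylor polynomials}

\begin{lemma}\label{lem:taylor}
A trial can be carried out, within the tolerances of Section~\ref{sec:alg}, by a
number of operations polynomial in $P$, $p$ and $\log\Lambda$.
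\end{lemma}

\begin{proof}
\emph{1. Shadowing.} Let $\kappa\le M^{-5}$. Let $y$ be a holomorphic curve of
parameters on a disc about $s$, with
\[
 \|\mu(y(s'),s')\|\le1,\qquad\|Q^*E(y(s'),s')-Q^*E(y(s),s)\|\le\kappa ,
\]
and let $\|q'-y(s)\|\le\kappa$. We claim that the branch through $(q',s)$ exists
on this disc and stays within $2M^2\kappa$ of $y$.

At equal $s'$, the values of $Q^*E$ on the two curves differ by at most
$(M+1)\kappa$. By Lemma~\ref{lem:ift}(b), a distance of at most $1/M$ between the
curves is then in fact at most $2M^2\kappa<1/M$. By continuity this bound holds
on every smaller concentric disc on which the branch exists. There the monitors
differ by at most $2M^{-2}$, so Lemma~\ref{lem:ift}(a) continues the branch
further. This proves the claim.

\emph{2. One move.} The computation stores $s$ and $Q$ exactly, together with an
approximation $\wt q$ of the current $q$. Suppose that
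$\|\wt q-q\|\le\kappa\le M^{-5}$. Let $\mu_j$ be the Taylor coefficients of $\mu$
along the branch through $(\wt q,s)$. For an order $\nu$, put
\[
 \wh\rho=\min_{1\le j\le\nu}\|\mu_j\|^{-1/j}\le1 .
\]
By part 1, applied with the exact branch as $y$, the branch through $(\wt q,s)$
exists on the good disc and has $\|\mu\|\le2$. Cauchy's estimate gives
$\rho\le2\wh\rho$.

For a converse bound, let $y$, $\mu^\nu$, $E^\nu$, $\Theta^\nu$ and $G^\nu$ be
the Taylor polynomials of degree $\nu$ of $q$, $\mu$, $E$, $\Theta$ and
$\gamma/D$ along this branch. For $|s'-s|\le\wh\rho/2$ we have
$\|\mu^\nu\|\le2$, and in particular $\|y\|\le2\Lambda$. On this disc the
polynomials
\[
 E(y,s')-E^\nu,\qquad J(y)-(Q+\Theta^\nu)Q^*J(y),\qquad\gamma-G^\nu D(y)
\]
are bounded by $e^{O(K)}$, and they vanish to order $\nu+1$ at $s$. For
$|s'-s|\le\wh\rho/8$ they are therefore at most $e^{O(K)}4^{-\nu}$.

Let $\nu$ exceed a sufficiently large multiple of $K$. On the smaller disc, the
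third polynomial gives $|D(y)|\ge\gamma/4$. All three together then give
\[
 \|\mu(y,s')-\mu^\nu\|\le e^{O(K)}4^{-\nu},\qquad
 \|\mu^\nu\|\le0.51+\tfrac17<0.7 .
\]
Since $Q^*E^\nu$ is constant, part 1 applies to $y$. It shows that the exact
branch exists with $\|\mu\|<1$ for $|s'-s|<\wh\rho/8$, and that it lies within
$e^{O(K)}(\kappa+4^{-\nu})$ of $y$. Thus $\wh\rho/8\le\rho\le2\wh\rho$, and
$r=\wh\rho/1600$ is admissible. The new approximation is $y(s+re^{i\theta})$.

\emph{3. All moves.} The initial error is zero, and there are at most
$N=O(K^3)$ moves. An order $\nu=O(K^4)$ therefore keeps all errors below
$M^{-5}$. The monitor is then known to within $M^{-4}$, which suffices for the
firing tests and for the output of the trial. A basis update uses the range of
$J(\wt q)$. By Lemma~\ref{lem:ift}(b), this gives $\|\Theta\|\le0.1$ at $q$.

Each Taylor coefficient of the branch is obtained from the previous ones by
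solving a linear system with matrix $Q^*J(\wt q)$. The coefficients of $\Phi(y)$
and $J(y)$ are linear combinations of their values at $d\nu+1$ points. By
multilinearity, each column of $\Phi'$ is itself a network of the given format.
Every vector in $\cV$ that occurs is thus a known linear combination of
polynomially many networks and of the $Z^{(j)}$. All required inner products,
including those of the pivoted QR decomposition, follow from their Gram matrix.
What remains is arithmetic with truncated power series of $k\times k$ matrices.
\end{proof}

\subsection{Growth of the parameters and termination}

\begin{lemma}\label{lem:overflow}
There is a constant $a$, depending only on $\Phi$, with the following property.
If $S\ge\Lambda_0$ and the state has $\|q\|\le S$, then a trial ends in overflow
with probability at most $a\log S/\log\Lambda$.
\end{lemma}

\begin{proof}
Let $I$ be a set of $k$ columns of $\Phi'$ that are independent somewhere. Let
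$\mathcal R_I$ be the algebra of polynomials generated by the entries of $\Phi$
and by the parameters outside $I$. The differentials of these generators have
rank $P$ at some point. By the Jacobian criterion, every parameter satisfies a
nontrivial polynomial equation over $\mathcal R_I$. Let
$g_I\in\mathcal R_I\setminus\{0\}$ be the product of the leading coefficients of
these equations. Then each entry of $g_Iq$ satisfies a monic equation over
$\mathcal R_I$.

If $I$ is selected, the generators are bounded by $S^3$ during the walk, by
\eqref{eq:slope}. At $q^0$ this holds for every $I$. The roots of a monic
polynomial are bounded by one plus the largest modulus of its coefficients.
Hence, with $a_1$ depending only on $\Phi$,
\[
 u_I:=a_1\log S-\log|g_I(q)|\ge\log(1+\|q\|)\ge0
\]
at all these points. Since $\log|g_I|$ is subharmonic along branches, $u_I$ is a
supermartingale for the selected $I$. Its expected initial value is at most
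$\sum_{I'}\Ex u_{I'}(q^0)$. By \eqref{eq:jensen} and \eqref{eq:sizes}, this sum
is at most $a_2\log S$, with $a_2$ depending only on $\Phi$. An overflow implies
$u_I\ge\frac12\log\Lambda$, and Markov's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Lemma~\ref{lem:inv} and the stopping criterion give $\|\Phi(q)-Z(1)\|\le173\eta$
for the output.

Call a trial \emph{decisive} if it ends in acceptance or overflow. By
Lemma~\ref{lem:trial}, the expected wait for a decisive trial is at most $200$
trials. Consider the trials from one state, and let $S$ be the threshold in the
first of them. After $j$ overflows we have $\log\Lambda=2^j\log S$. By
Lemma~\ref{lem:overflow}, the next decisive trial is then an overflow with
probability at most $200a2^{-j}$. So some trial from this state is accepted
almost surely. There are only $O(\log\Lambda_0)$ acceptances, which proves
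termination.

At most $O(\log\Lambda_1)$ decisive trials have $\Lambda\le\Lambda_1$. The
expected number of all trials with $\Lambda\le\Lambda_1$ is at most $200$ times
this bound. Each makes $O(P^3d^6\log^3\Lambda_1)$ moves, and
Lemma~\ref{lem:taylor} bounds its operations.
\end{proof}

\begin{remark}
The proof shows that all moments of the factor by which $\log\Lambda$ grows
between two acceptances are bounded in terms of $\Phi$. The expected cost of a
whole call is therefore bounded in terms of $\Phi$, $p$ and $\Lambda_0$ alone. No
singular value enters this bound, but it is not polynomial. The polynomial bound
of Theorem~\ref{thm:main}(ii) covers the computation only while the parameters
stay below $\Lambda_*$. It allows parameters that are exponentially large in $P$.
\end{remark}

\section{Consequences and examples}\label{sec:examples}

\subsection{Distance of the solution from the format}

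Letting $h\to0$ in Theorem~\ref{thm:main} gives the conclusion usually drawn from
the TDVP, without requiring that its equations have a solution.

\begin{corollary}\label{cor:dist}
For a complex format and under assumptions 1 to 3,
\[
 \dist(A(t),\cM)\le e^{LT}(\delta+400T\eps),\qquad0\le t\le T,
\]
provided that the right-hand side is less than $R$.
\end{corollary}

\subsection{Arbitrary order for linear problems}

Let $F(Y)=HY$, where $\|H\|\le L$ and $\|e^{tH}\|\le1$ for $t\ge0$ in the
operator norm. This includes Schr\"odinger equations for spin systems. For
$p\ge1$, replace \eqref{eq:euler} by
\[
 Z(z)=\sum_{j=0}^p\frac{(zhH)^j}{j!}Y_n,\qquad
 \eta=2h\Bigl(\eps+B\frac{(3hL)^p}{p!}\Bigr).
\]

\begin{corollary}
For a complex format, under assumptions 1 to 3 and with $400hL\le1$, this method
almost surely terminates with
\[
 \|Y_n-A(t_n)\|\le\Delta:=\delta+402\,T\Bigl(\eps+B\frac{(3hL)^p}{p!}\Bigr),
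 \qquad t_n\le T,
\]
provided that $\Delta+4hB+200\eta<R$.
\end{corollary}

\begin{proof}
Suppose that the bound holds up to $t_n$. For $|z|\le3$ we have
\[
 \|Z(z)-Y_n\|\le4hB,\qquad\|Z'(z)-hHZ(z)\|\le hB\frac{(3hL)^p}{p!}.
\]
As in the proof of Theorem~\ref{thm:main}, it follows that $Z$ is $\eta$-tangent.
Variation of constants gives $\|Z(1)-e^{hH}Y_n\|\le\eta$. By
Theorem~\ref{thm:track}, each step thus adds at most $201\eta$ to the error.
\end{proof}

At a fixed step size, the discretization error falls below a given tolerance with
$p$ logarithmic in its inverse. The cost of a step is that of
Theorem~\ref{thm:track}, where the contractions now involve $H^jY_n$ for
$j\le p$.

\subsection{Breakdown of the variational principle and of real parameters}

Take the CP format of rank two for $2\times2\times2$ tensors. For $0\le t\le2$,
let $A(t)$ have the slices
\[
 S_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
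 S_2(t)=\begin{pmatrix}0&1\\1-t&0\end{pmatrix}.
\]
This solves \eqref{eq:ode} with a constant real $F$. A tensor with invertible
$S_1$ has rank two if and only if $S_1^{-1}S_2$ is diagonalizable over the field
in question; see \cite{dSL} for this classical family. In particular $\cM$ has
interior points, so that $k=8$ and $\cT(q)=\cV$ at every regular point.
Assumptions 1 to 3 hold over both fields with $\eps=\delta=0$.

The TDVP solution coincides with $A(t)$ for $t<1$. Since $S_2(1)$ is a Jordan
block, $A(1)\notin\cM$, and the parameters diverge as $t\to1$. Nevertheless,
Theorem~\ref{thm:main} yields complex approximations of rank two with error
$O(h)$ on all of $[0,2]$.

The matrix $S_2(2)$ has the eigenvalues $\pm i$. Every real tensor near $A(2)$
therefore has real rank greater than two. No method with real parameters can
satisfy \eqref{eq:robust} in this example, and Corollary~\ref{cor:dist} fails
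over the reals. By Theorem~\ref{thm:node}, assumption $2'$ with $\eps=0$ fails
here for every $\beta$. Beyond trees, it is thus strictly stronger than
assumption~2.

\begin{thebibliography}{99}\small

\bibitem{BS} C.~Beltr\'an and M.~Shub, \emph{The complexity and geometry of
numerically solving polynomial systems}, arXiv:1211.1528.

\bibitem{BB} I.~Binder and M.~Braverman, \emph{The rate of convergence of the
walk on spheres algorithm}, Geom. Funct. Anal., 22 (2012).

\bibitem{Bl} D.~Blackwell, \emph{An analog of the minimax theorem for vector
payoffs}, Pacific J. Math., 6 (1956).

\bibitem{CKLS} G.~Ceruti, J.~Kusch, C.~Lubich and D.~Sulz, \emph{A parallel basis
update and Galerkin integrator for tree tensor networks}, arXiv:2412.00858.

\bibitem{CLS} G.~Ceruti, C.~Lubich and D.~Sulz, \emph{Rank-adaptive time
integration of tree tensor networks}, SIAM J. Numer. Anal., 61 (2023).

\bibitem{CLW} G.~Ceruti, C.~Lubich and H.~Walach, \emph{Time integration of tree
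tensor networks}, SIAM J. Numer. Anal., 59 (2021).

\bibitem{CHLZ} B.~Chen, S.~He, Z.~Li and S.~Zhang, \emph{Maximum block
improvement and polynomial optimization}, SIAM J. Optim., 22 (2012).

\bibitem{dSL} V.~de Silva and L.-H.~Lim, \emph{Tensor rank and the ill-posedness
of the best low-rank approximation problem}, SIAM J. Matrix Anal. Appl., 30
(2008).

\bibitem{EV} S.~Ellwein and D.~Venturi, \emph{Computing with traceable tensor
networks}, arXiv:2608.02849.

\bibitem{FLLN} M.~Feischl, C.~Lasser, C.~Lubich and J.~Nick, \emph{Regularized
dynamical parametric approximation}, arXiv:2403.19234.

\bibitem{GE} M.~Gu and S.~C.~Eisenstat, \emph{Efficient algorithms for computing
a strong rank-revealing QR factorization}, SIAM J. Sci. Comput., 17 (1996).

\bibitem{HKS} C.~D.~Hauck, J.~Kusch and S.~Schotth\"ofer, \emph{High-order robust
basis-update \& Galerkin integrators for dynamical low-rank approximation},
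arXiv:2608.27749.

\bibitem{Jo} L.~K.~Jones, \emph{A simple lemma on greedy approximation in Hilbert
space and convergence rates for projection pursuit regression and neural network
training}, Ann. Statist., 20 (1992).

\bibitem{KLW} E.~Kieri, C.~Lubich and H.~Walach, \emph{Discretized dynamical
low-rank approximation in the presence of small singular values}, SIAM J. Numer.
Anal., 54 (2016).

\bibitem{KV} E.~Kieri and B.~Vandereycken, \emph{Projection methods for dynamical
low-rank approximation of high-dimensional problems}, Comput. Methods Appl.
Math., 19 (2019).

\bibitem{KS} J.~Kusch and D.~Sulz, \emph{Robust second-order time integration of
tree tensor networks}, arXiv:2610.11747.

\bibitem{LQY} J.~M.~Landsberg, Y.~Qi and K.~Ye, \emph{On the geometry of tensor
network states}, Quantum Inf. Comput., 12 (2012).

\bibitem{LRSV} C.~Lubich, T.~Rohwedder, R.~Schneider and B.~Vandereycken,
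\emph{Dynamical approximation by hierarchical Tucker and tensor-train tensors},
SIAM J. Matrix Anal. Appl., 34 (2013).

\bibitem{Mu} M.~E.~Muller, \emph{Some continuous Monte Carlo methods for the
Dirichlet problem}, Ann. Math. Statist., 27 (1956).

\bibitem{SWVC} N.~Schuch, M.~M.~Wolf, F.~Verstraete and J.~I.~Cirac,
\emph{Computational complexity of projected entangled pair states}, Phys. Rev.
Lett., 98 (2007), 140506.

\bibitem{SW} A.~J.~Sommese and C.~W.~Wampler, \emph{The Numerical Solution of
Systems of Polynomials Arising in Engineering and Science}, World Scientific,
2005.

\bibitem{TVV} S.~Telen, M.~Van Barel and J.~Verschelde, \emph{A robust numerical
path tracking algorithm for polynomial homotopy continuation}, SIAM J. Sci.
Comput., 42 (2020).

\bibitem{VC} F.~Verstraete and J.~I.~Cirac, \emph{Renormalization algorithms for
quantum-many body systems in two and higher dimensions},
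arXiv:cond-mat/0407066.

\end{thebibliography}
\end{document}
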